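# BRANCH-AND-BOUND TREES OF BOUNDED EXPECTED SIZE FOR MULTIPLE-CHOICE CONTINUOUS KNAPSACK PROBLEMS WITH PERTURBED PROFITS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the multiple-choice continuous knapsack problem, at most one item is chosen from each of $n$ groups, and any fraction of a chosen item may be packed. Let the groups have bounded size, let the weights and profits be arbitrary numbers in $[-1,1]$, and add independent Gaussian noise of fixed variance to the profits only. For every capacity that is at least a fixed multiple of $n$, we prove that best-bound branch-and-bound generates an expected number of partial problems bounded **independently of $n$**. All higher moments are bounded too, and the expected gap of the LP relaxation is $O(1/n)$. With a fixed number $r$ of constraints, the same holds for every matrix with entries in $[-1,1]$ and all capacity vectors outside an arbitrarily small fraction of $[0,n]^r$. Under a regularity condition, which random matrices satisfy, the bound for large $n$ is $2^{O(r)}$, and this order cannot be improved. In the same model the 0-1 version can require $2^{\Omega(\sqrt n)}$ partial problems.

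## 1. Introduction

We study the following problem with $r$ knapsack constraints.

$$P:\ \text{maximize } \sum_{i=1}^n\sum_{j=1}^{m_i}c_{ij}x_{ij} \tag{1.1}$$

$$\text{subject to } \sum_{i=1}^n\sum_{j=1}^{m_i}a_{ij}x_{ij}\le b, \tag{1.2}$$

$$0\le x_{ij}\le 1\quad\text{for all } i,j, \tag{1.3}$$

$$x_{ij}x_{ik}=0\quad\text{for all } i \text{ and } j\ne k. \tag{1.4}$$

Here $a_{ij},b\in\mathbb R^r$. We put $N=\sum m_i$ and write (1.2) as $Ax\le b$. The problem with the additional condition $x_{ij}\in\{0,1\}$ is denoted $P'$.

Ibaraki, Hasegawa, Teranaka and Iwase [12] introduced the case $r=1$ as a step toward general complementary programming. It is NP-hard even for $m_i=2$ [11]. Yet on uniformly random data their branch-and-bound algorithm generated fewer than ten partial problems on average, and they noticed that this number hardly changed with $n$. On a structured family, by contrast, it rose from 9 to 2107 as $n$ went from 20 to 140, and it was very sensitive to a variance parameter. They asked what makes such a problem easy, and suggested that the reason may be its lack of strong NP-hardness.

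We prove that independence of $n$ is a general phenomenon, which needs no randomness in the constraints. Our standing assumption is

$$m_i\le m,\qquad a_{ij}\in[-1,1]^r,\qquad c_{ij}\sim N(\mu_{ij},\sigma^2)\ \text{independently},\quad |\mu_{ij}|\le1. \tag{1.5}$$

The matrix and the means are otherwise arbitrary. Let $z^0$ and $\bar z$ be the optimal values of $P$ and of its LP relaxation.

**Theorem 1.1.** Fix $r$, $m$, $\sigma>0$, $\eta\in(0,1)$ and $q\ge1$. There is a constant $C$ with the following property. For every $n$ and every $A$ in (1.5), there is a set $\mathcal E\subset[0,1]^r$ of volume at most $\eta$, depending only on $A$ and $\eta$, such that

$$\mathbb E\,T^q\le C,\qquad \mathbb E(\bar z-z^0)\le C/n$$

whenever $b/n\in[0,1]^r\setminus\mathcal E$. Here $T$ is the number of partial problems generated by best-bound search, with any choices in the branching operation of Section 3. For $r=1$ the bounds hold for every $b\ge\eta n$.

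For $r=1$ and nonnegative weights, each relaxation can be solved in linear time [9][18]. Under the assumptions of the theorem, the problem of [12] is therefore solved exactly in an expected number $O(n)$ of arithmetic operations.

The closest earlier results concern 0-1 problems. Lueker [14] and Dyer and Frieze [10] bounded the LP gap of random instances by $O(\log^2n/n)$. Dey, Dubey and Molinaro [8] deduced that, for a fixed number of random constraints, best-bound search generates polynomially many partial problems with good probability. Other distributions are treated in [6][7]. These bounds grow with $n$ and use the randomness of $A$. Pataki, Tural and Wong [15] obtain termination at the root, but after a lattice reformulation and for very large random coefficients. For arbitrary data, the Shapley–Folkman lemma gives a gap that is bounded in $n$ but does not decay [1][17]. We know of no earlier probabilistic analysis of $P$.

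Our model belongs to smoothed analysis [16]. Beier and Vöcking [4] solve the 0-1 knapsack problem with arbitrary weights and random profits in expected polynomial time by dynamic programming. In [5] they connect smoothed tractability of binary problems with pseudopolynomial solvability, which supports the suggestion in [12]. Weak NP-hardness does not explain the size of the tree, however. For $r=1$ it holds for both $P$ and $P'$, while $P'$ can require $2^{\Omega(\sqrt n)}$ partial problems under (1.5).

The explanation lies in two kinds of near ties at the optimal LP prices. A tie between two items can cause branching. A tie between an item and the empty choice gives a variable that can be moved continuously at little cost. Noise produces both kinds at comparable rates, and a bounded number of ties of the second kind suffices to repair the rounding error of the LP solution.

Sections 2 and 3 describe the algorithm and state a quantitative theorem, which is proved in Sections 4–7. Section 8 gives lower bounds. One of them shows that the tree for $P$ can keep growing until $n$ is exponential in $1/\sigma^2$, although its expected size is bounded in the end.

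## 2. LP Relaxation and an Approximate Solution

From now on we assume, for some $\beta>0$,

$$b_l\ge\beta n,\qquad l=1,\dots,r. \tag{2.1}$$

Give each group an *option* $0$ with $a_{i0}=0$, $c_{i0}=0$ and $x_{i0}=1-\sum_{j\ge1}x_{ij}$. The options $j\ge1$ are the *items*. Let $Q\subset\mathbb R^N$ be the product of simplices defined by $x_{ij}\ge0$ for all $j\ge0$. The relaxation $\bar P$ maximizes $cx$ over $x\in Q$, $Ax\le b$. Juxtaposition of vectors denotes the inner product.

Write $\bar P$ with $n+r$ equations, using the $x_{i0}$ and $r$ slack variables, and remove degeneracy by the lexicographic perturbation of the right-hand side. With probability one, no nonbasic reduced cost of any basis is zero. Then exactly one lexicographically feasible basis is optimal. Let $\bar x$ be its solution and $\lambda\ge0$ its multiplier for (1.2).

Each group has at least one basic option. Call the group *plain* if it has exactly one, denoted $v_i$, and *central* otherwise. At most $r$ groups are central. Define the *losses*

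$$\ell_{ij}=\max_{k\ge0}(c_{ik}-\lambda a_{ik})-(c_{ij}-\lambda a_{ij}),\qquad \ell(x)=\sum_i\sum_{j\ge0}\ell_{ij}x_{ij}.$$

Basic options have loss zero. LP duality gives, for this or any other optimal multiplier,

$$\bar z-cx=\ell(x)+\lambda(b-Ax),\qquad x\in Q. \tag{2.2}$$

An approximate solution is obtained as follows. In each group keep one item of least loss, delete the other items, and solve the remaining LP. Its solution is feasible in $P$. Almost surely, ties occur only among basic items of central groups, and there are at most $2^r$ ways to break them. Let $z^{(H)}$ be the best value so obtained, and put

$$G=\bar z-z^{(H)}\ \ge\ \bar z-z^0 .$$

## 3. Branch-and-Bound Algorithm and the Main Theorem

A *partial problem*, or *node*, allows a nonempty set $U_i$ of items in each group and fixes the other items to zero. Option $0$ is always allowed. Suppose that the LP solution of a node violates (1.4). The *branching operation* chooses a violated group and partitions $U_i$ into two sets, each containing a positive item. This is the branching of Beale and Tomlin [3]. For $m_i=2$ it coincides with that of [12].

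We now let $T$ be the largest number of nodes in any tree in which every decomposed node has LP value at least $z^{(H)}$. Best-bound search decomposes only nodes of value at least $z^0$, so $T$ bounds its tree. It also bounds the tree of any other strategy, such as depth-first search, that starts with the incumbent $z^{(H)}$. Always $T\le2m^n$.

Let $x$ and $\lambda'$ be optimal primal and dual solutions at a node. Then $\lambda'$ vanishes on slack rows, and every positive option maximizes $c_{ij}-\lambda'a_{ij}$ over the allowed options of its group. Since option $0$ is allowed, duality gives

$$\beta n\|\lambda'\|_1\le\lambda'b\le\Gamma:=\sum_i\max_j|c_{ij}|. \tag{3.1}$$

Thus all multipliers satisfy $\|\lambda'\|_1\le L$ when $\Gamma\le\beta Ln$. Markov's inequality for $e^\Gamma$ gives

$$\Pr(\Gamma>\beta Ln)\le\bigl(2m\,e^{1+\sigma^2/2-\beta L}\bigr)^n. \tag{3.2}$$

For $\pi\in\mathbb R^N$, put $\|\pi\|=\frac1n\sum|\pi_{ij}|$ and $\pi_{i0}=0$. A subspace $V\subset\mathbb R^N$ is *$K$-roundable* if, for every $x\in Q$, the smallest face of $Q$ containing $x$ has a vertex $x'$ with

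$$|\pi(x-x')|\le K\|\pi\|\quad\text{for all }\pi\in V. \tag{3.3}$$

Taking $x$ to be half of a unit vector shows that

$$\|\pi\|_\infty\le2K\|\pi\|\quad\text{for all }\pi\in V. \tag{3.4}$$

The pair $(A,b)$ is *$(K,\delta)$-regular* if, at every feasible point of $\bar P$, the rows with slack at most $\delta n$ span a $K$-roundable subspace.

**Theorem 3.1.** Assume (1.5) and (2.1), and let $(A,b)$ be $(K,\delta)$-regular with $K\ge1$, $\delta>0$. Then, for $q\ge1$ and $n\ge n_0$,

$$\mathbb E\,T^q\le e^{C(K+r)},\qquad \mathbb E\,G\le CK(K+r)/n.$$

Here $C$ depends only on $m,\sigma,\beta,q$, while $n_0$ depends also on $r,K,\delta$.

**Lemma 3.2.** Let $I$ be a set of rows such that $\|uA_I\|\ge\gamma\|u\|_2$ for all $u\in\mathbb R^I$. Then these rows span an $(r/\gamma)$-roundable subspace.

**Proof:** Intersect the smallest face containing $x$ with $\{z:A_Iz=A_Ix\}$, and take a vertex $z$ of the intersection. At most $r$ groups are fractional in $z$. Round them independently, choosing option $j$ with probability $z_{ij}$. Each contributes variance at most one to each row. Hence some outcome $x'$ has $\|A_I(x-x')\|_2\le r$, and (3.3) follows. □

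**Proof of Theorem 1.1:** Put $\gamma=\eta/(2^{r+3}\sqrt r)$, $\delta=\gamma/\sqrt r$ and $\beta=\eta/(2r)$. For each $I$ violating the hypothesis of Lemma 3.2, fix a Euclidean unit vector $u$ with $\|uA_I\|<\gamma$. If all rows of $I$ have slack at most $\delta n$ at a feasible $x$, then

$$|ub_I|\le|uA_Ix|+\sqrt r\,\delta n\le2\gamma n.$$

This confines $b/n$ to a slab whose volume in $[0,1]^r$ is at most $4\gamma\sqrt r$.

Let $\mathcal E$ consist of these slabs and the points with a coordinate below $\beta$. Its volume is at most $\eta$. Outside $\mathcal E$, Theorem 3.1 applies with $K=r/\gamma$. For $n<n_0$, use $T\le2m^n$ and $G\le\Gamma$. For $r=1$, the set $\mathcal E$ lies in $[0,\eta)$, and the argument applies to every $b\ge\eta n$. □

For example, let the entries of $A$ be independent and uniform on $[0,1]$. Symmetrization and a comparison of second and fourth moments give $\mathbb E|ua_{ij}|\ge\|u\|_2/\sqrt{72}$. By the uniform law of large numbers, Lemma 3.2 applies to all rows with $\gamma=1/10$, with probability tending to one. For such a matrix, every $b$ in (2.1) and large $n$, Theorem 3.1 gives $\mathbb E\,T\le2^{O(r)}$ and $\mathbb E\,G=O(r^2/n)$.

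## 4. Distribution of the Losses

We condition on the optimal basis, following an idea used for 0-1 problems in [10][6]. Let $\mathcal F$ be generated by this basis and the profits of its central groups. For a plain group, let $w_i\le w_i'$ be the two smallest of the losses $\ell_{ij}$, $j\ne v_i$. Put $w_i'=\infty$ if $m_i=1$.

**Lemma 4.1.** The vectors $\bar x$ and $\lambda$ are determined by $\mathcal F$, and the plain groups are independent given $\mathcal F$. For each $L$ there are $\varphi,p>0$, depending only on $L,m,\sigma$, such that the following conditional bounds hold when $\|\lambda\|_1\le L$.

(a) $\Pr(w_i\le t)\le\varphi t$ and $\Pr(w_i'\le t)\le\varphi t^2$ for all $t>0$.

(b) For $j\ne v_i$ and measurable $S\subset[0,1]$,
$$\Pr\bigl(\ell_{ij}\in S,\ \ell_{ik}>1\text{ for all }k\notin\{v_i,j\}\bigr)\ge p|S|.$$

**Proof:** Fix a lexicographically feasible basis. Its primal solution does not depend on $c$. Its multiplier is determined by the basic slacks and the ties within central groups, so it depends only on the profits of those groups.

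The basis is optimal exactly when $\lambda\ge0$ and the basic options maximize $c_{ij}-\lambda a_{ij}$ in every group. Given the central profits, this is a separate condition on each plain group. Independence follows.

Before that condition is imposed, the differences $(c_{iv_i}-\lambda a_{iv_i})-(c_{ij}-\lambda a_{ij})$, $j\ne v_i$, form a nondegenerate Gaussian vector. Its mean is bounded, and its covariance is one of finitely many matrices. The condition restricts it to the positive orthant, whose probability is bounded below. Its one- and two-dimensional marginal densities are bounded above, and its joint density is bounded below on $[0,2]^{m_i}$. These facts give (a) and (b). □

Let $N_1(t)$ and $N_2(t)$ count the plain groups with $w_i\le t$ and with $w'_i\le t$, respectively. Under the conditions of the lemma,

$$\mathbb E\bigl[e^{\theta N_1(t)}\mid\mathcal F\bigr]\le\exp(e^\theta\varphi nt),\qquad\theta\ge0. \tag{4.1}$$

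Also, every $x\in Q$ satisfies

$$\sum_{i\text{ plain}}(1-x_{iv_i})\le N_1(t)+\ell(x)/t. \tag{4.2}$$

Let $e_{ij}$ denote the unit vectors of $\mathbb R^N$. A plain group with $v_i\ne0$ has one *move*, the vector $d=-e_{iv_i}$, which leads to option $0$. A plain group with $v_i=0$ has the moves $d=e_{ij}$, which lead to its items. The *cost* of a move is the loss of the option to which it leads. Any fraction of one move per group can be made without violating (1.4).

Let $I$ be the set of rows with slack at most $\delta n$ at $\bar x$, and let $V$ be their span. The next lemma shows that many moves are available in every direction of $V$.

**Lemma 4.2.** Under the assumptions of Theorem 3.1, there are $L,p_1>0$ depending only on $m,\sigma,\beta$, and $\zeta>0$ depending also on $K$, such that for $n\ge n_0$ the event

$$\|\lambda\|_1\le L,\qquad \sum_{\text{moves }d}(\pi d)^+\ge p_1n\|\pi\|\quad\text{for all }\pi\in V \tag{4.3}$$

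has probability at least $1-e^{-\zeta n}$. This event belongs to $\mathcal F$.

**Proof:** Choose $L$ so that the bound in (3.2) is at most $e^{-n}$. For a fixed $\lambda^\circ$ with $\|\lambda^\circ\|_1\le L$, say that an option *wins* if its value $c_{ij}-\lambda^\circ a_{ij}$ exceeds all others in its group by at least one. Every option wins with probability at least some $p_0=p_0(L,m,\sigma)>0$.

Fix a $K$-roundable span of rows and a vector $\pi^\circ$ in it with $\|\pi^\circ\|=1$. Put

$$Y_i=\sum_{j\ge1}\bigl((\pi^\circ_{ij})^+\mathbf 1[0\text{ wins}]+(-\pi^\circ_{ij})^+\mathbf 1[j\text{ wins}]\bigr).$$

The $Y_i$ are independent, they lie in $[0,2Km]$ by (3.4), and $\sum\mathbb EY_i\ge p_0n$. By Hoeffding's inequality, $\sum Y_i\ge3p_0n/4$ except with exponentially small probability.

Take a union bound over the at most $2^r$ spans, over a $(p_0/4)$-net of the unit sphere of each span in the norm $\|\cdot\|$, and over a $(1/4)$-net of the multipliers in $\|\cdot\|_1$. The number of cases is bounded independently of $n$.

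If $\|\lambda-\lambda^\circ\|_1\le1/4$, a winning option is the unique best option at $\lambda$. Its group is then plain, and the option is $v_i$. Hence $\sum_d(\pi^\circ d)^+\ge\sum Y_i$. Each item occurs in at most one move, so $\pi\mapsto\sum_d(\pi d)^+$ is $n$-Lipschitz in $\|\cdot\|$. This proves (4.3) with $p_1=p_0/2$. □

## 5. Counting of Partial Problems

We charge nodes to vertices of small loss, as in [8], and count those vertices by a generating function, as in [6]. Two further points need attention. The factor $n$ that [8] allows for the depth must be removed. Moreover, both children of a node allow option $0$, so one vertex may belong to many branches.

Consider all paths from the root in the trees that define $T$. Let $D$ be the largest number of groups branched on along such a path. Let $M$ be the largest number of plain groups with $v_i=0$ branched on along such a path. Put

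$$Z(t)=\prod_{i\text{ plain}}\bigl(1+m2^me^{-tw_i}\bigr).$$

Lemma 4.1(a) gives $\mathbb E[e^{-tw_i}\mid\mathcal F]\le\varphi/t$ when $\|\lambda\|_1\le L$. By convexity, for $q\ge1$,

$$\mathbb E[Z(t)^q\mid\mathcal F]\le\exp\bigl((1+m2^m)^q\varphi n/t\bigr). \tag{5.1}$$

**Lemma 5.1.** For every $t>0$,
$$T\le3m(D+1)\,4^{m(r+M)}\,e^{tG}Z(t).$$

**Proof:** By (2.2), the LP solution $x$ of a decomposed node has $\ell(x)\le G$. In each group choose a positive option of least loss. This gives a vertex $x'$ of $Q$ that is allowed at the node and has $\ell(x')\le G$.

Fix such an $x'$, and let $k(x')$ count the plain groups in which it does not choose $v_i$. The decomposed nodes that allow $x'$ form a rooted subtree. This subtree can fork only on a group in which $x'$ chooses option $0$. A path branches fewer than $m$ times on any one group. Hence each path of the subtree has at most $mD$ nodes and at most $m(r+M+k(x'))$ forks. The subtree therefore has at most $mD\,2^{m(r+M+k(x'))}$ nodes. Finally,

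$$\sum_{\ell(x')\le G}2^{mk(x')}\le e^{tG}\sum_{x'}2^{mk(x')}e^{-t\ell(x')}\le e^{tG}(m+1)^rZ(t).$$

The size of the tree is one plus twice the number of decomposed nodes, and $m+1\le2^m$. □

The next estimate allows us to discard events of exponentially small probability. It does not use regularity.

**Lemma 5.2.** Assume (1.5) and (2.1). For all $q\ge1$ and $\varepsilon>0$, we have $\mathbb E\,T^q\le e^{\varepsilon n}$ when $n\ge n_0(r,m,\sigma,\beta,q,\varepsilon)$.

**Proof:** By (3.2) and $T\le2m^n$, we can choose $L$ so that the event $\Gamma>\beta Ln$ contributes at most one to $\mathbb E\,T^q$. We work on its complement $\mathcal A$. Constants in this proof may depend on all the listed parameters.

(a) *The gap.* Let $x'$ be a vertex of the smallest face of $Q$ containing $\bar x$. Then $\ell(x')=0$ and $\|A(x'-\bar x)\|_\infty\le2r$, so $\bar z-cx'\le2rL$ by (2.2). The point $(1-2r/(\beta n))x'$ is feasible and uses only items of least loss. The scaling costs at most $2r\Gamma/(\beta n)\le2rL$. Thus $G\le4rL$.

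By (4.2), at any decomposed node the number of plain groups with $x_{iv_i}=0$ is at most

$$J=N_1(n^{-1/2})+4rL\sqrt n.$$

(b) *The number $M$.* Fix a path, and consider a plain group $i$ with $v_i=0$ that is branched on along it. At the last such branching, the path retains a positive item $j(i)$. This item is allowed along the entire path. If $\lambda^{(i)}$ is the multiplier at that branching node, then $c_{ij(i)}\ge\lambda^{(i)}a_{ij(i)}$.

Fix $\tau>0$ and partition $[-1,1]^r$ into $B=\lceil2L/\tau\rceil^r$ cubes of side at most $\tau/L$. Among the above groups whose columns $a_{ij(i)}$ lie in a given cube, let $k$ have the least profit $c_{kj(k)}$. Suppose that another of them has $c_{ij(i)}>c_{kj(k)}+\tau$. Then $c_{ij(i)}>\lambda^{(k)}a_{ij(i)}$, so $x_{i0}=0$ at the branching node of $k$. At most $J$ groups have this property. Consequently

$$M\le BJ+X,$$

where $X$ is defined as follows. Assign an interval of length $\tau$ to each cube, count the items whose profit lies in the interval assigned to their column, and maximize over the assignments.

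(c) *Moments.* On $\mathcal A$ all profits are $O(n)$ in absolute value. Each relevant interval therefore lies in one of $O(n/\tau)$ fixed intervals of length $2\tau$. A profit falls in a given one of these with probability at most $\tau/\sigma$. Independence of the profits gives

$$\mathbb E[e^{\theta X};\mathcal A]\le O(n/\tau)^B\exp(e^\theta mn\tau/\sigma).$$

Take $\theta=3qm\ln4$, and choose $\tau$ so that $e^\theta m\tau/\sigma\le\varepsilon$. Apply Lemma 5.1 with $D\le n$ and $t=\sqrt n$. By (4.1) and (5.1), every fixed moment of $e^J$ and of $Z(\sqrt n)$ on $\mathcal A$ is $e^{O(\sqrt n)}$. Hölder's inequality with three factors now gives $\mathbb E[T^q;\mathcal A]\le e^{\varepsilon n/3+O(\sqrt n)}$. □

## 6. Accuracy of the Approximate Solution

In this section we condition on $\mathcal F$ and assume (4.3). The letters $C,C_1,\dots$ denote constants depending only on $m,\sigma,\beta,q$. We may assume $p\le1/(2m)$.

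By Lemma 4.1(b) and independent thinning, we can let each plain group *offer* at most one of its moves, with the following properties.

- Different groups act independently.
- Each move $d$ is offered with cost in $S\subset[0,1]$ with probability exactly $p|S|$.
- In an offering group, all options other than $v_i$ and the target of the move have loss greater than one. In particular, the cost of the offer is $w_i$.

Offers are used only in the analysis. We write an offer as a pair $(d,w)$.

Round $\bar x$ to a vertex $x'$ by (3.3), and put $\rho=\bar x-x'$. We wish to cancel the error $\rho$ by fractions of offered moves. The dual objective of this LP is the concave function

$$\Phi(\pi)=\pi\rho-\sum_{\text{offers }(d,w)}(\pi d-w)^+ .$$

Let $\hat\pi$ be the maximizer of least Euclidean norm on $\{\pi\in V:\|\pi\|\le1/(2K)\}$, and put

$$s=n\|\hat\pi\|,\qquad \alpha=pp_1/2.$$

The proof of the next lemma uses a likelihood ratio for a random region that is determined by the points inside it. This device is known from the theory of stopping sets [19].

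**Lemma 6.1.** $\mathbb E\,e^{\alpha s/4}\le e^{C(K+r)}$.

**Proof:** Say that a group *hits* $\pi$ if it makes an offer $(d,w)$ with $w\le\pi d$. Let $W$ be the set of groups that hit $\hat\pi$. We show that a large $s$ makes $W$ large, whereas optimality keeps $W$ small.

(a) For a fixed $\pi$ in the domain, (3.4) gives $|\pi d|\le1$. Thus group $i$ hits $\pi$ with probability

$$h_i(\pi)=p\sum_{d\text{ a move of }i}(\pi d)^+\le\tfrac12 .$$

Change the offers outside $W$ in any way that creates no new hit of $\hat\pi$. The function $\Phi$ is unchanged near $\hat\pi$. By concavity of $\Phi$ and convexity of the norm, $\hat\pi$ is still the maximizer of least norm. So $W$ is unchanged too.

Hence, for a set $S$ of groups, the event $W=S$ is equivalent to two conditions. First, the offers of $S$ alone produce a maximizer that is hit by every group of $S$. Second, no other group hits this maximizer. Given the offers of $S$, the second condition has probability $\prod_{i\notin S}(1-h_i)$, where $h_i$ is evaluated at that maximizer.

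The same description holds when the offers have density $p/2$ instead of $p$. The density of the offers of $S$ is then multiplied by $2^{-|S|}$, and each $h_i$ is halved. The new probabilities sum to one over all $S$, so

$$\mathbb E\Bigl[2^{-|W|}\prod_{i\notin W}\frac{1-h_i(\hat\pi)/2}{1-h_i(\hat\pi)}\Bigr]=1.$$

Each ratio is at least $e^{h_i(\hat\pi)/2}$. By (4.3), $\sum_{i\notin W}h_i(\hat\pi)\ge2\alpha s-|W|/2$. Since $\ln2+1/4<1$, we obtain

$$\mathbb E\,e^{\alpha s-|W|}\le1. \tag{6.1}$$

(b) Moving $\hat\pi$ toward zero cannot increase $\Phi$. The one-sided derivative in this direction and (3.3) give

$$\sum_{w<\hat\pi d}w\ \le\sum_{w<\hat\pi d}\hat\pi d\ \le\ \hat\pi\rho\ \le\ Ks/n .$$

Almost surely, no $\pi\in V$ satisfies $\pi d=w$ for more than $r$ offers, because $\dim V\le r$ and the costs have a joint density. With $t=2K/(\alpha n)$, it follows that

$$|W|\le r+N_1(t)+\alpha s/2.$$

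By (6.1), $\mathbb E\,e^{\alpha s/2-N_1(t)}\le e^r$. The Cauchy–Schwarz inequality and (4.1) now give

$$\mathbb E\,e^{\alpha s/4}\le e^{r/2}\bigl(\mathbb E\,e^{N_1(t)}\bigr)^{1/2}\le e^{C(K+r)}.\qquad□$$

**Lemma 6.2.** If $s<n/(2K)$ and $2r+s+N_1(K/n)\le\delta n$, then $G\le Ks/n$.

**Proof:** By the first condition, $\hat\pi$ maximizes $\Phi$ on all of $V$. LP duality gives numbers $\theta_d\in[0,1]$, one for each offer $(d,w_d)$, such that

$$\pi\Bigl(\rho-\sum\theta_dd\Bigr)=0\ \text{ for all }\pi\in V,\qquad \sum\theta_dw_d=\Phi(\hat\pi)\le Ks/n.$$

The point $x''=x'+\sum\theta_dd$ satisfies (1.3) and (1.4), and it uses only items of least loss. Moreover, $A_Ix''=A_I\bar x$ and $\ell(x'')\le Ks/n$.

By (4.2), $\sum\theta_d\le N_1(K/n)+s$. So every row changes by at most $\delta n$ between $\bar x$ and $x''$, and $x''$ is feasible. Since $\lambda$ vanishes outside $I$, (2.2) gives $G\le\bar z-cx''=\ell(x'')$. □

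## 7. Proof of the Main Theorem

We continue to condition on $\mathcal F$ and assume (4.3). A constant $\varepsilon>0$ is chosen in step (c). Let $\varepsilon'>0$ be sufficiently small in terms of $\varepsilon,K,\delta$ and the other constants.

(a) *A likely event.* For an integer $y$ with $K+r\le y\le\varepsilon'n$, put

$$R=C_2Ky,\qquad t^*=4KR/n.$$

By the choice of $\varepsilon'$, we have $t^*\le1$. Let $\mathcal B_y$ be the event that the following five statements hold.

1. $s\le C_1y$.
2. $N_1(K/n)\le C_1y$.
3. For every $\pi\in V$ with $\|\pi\|\ge R/n$, more than $2C_1y$ offers satisfy $w<\pi d$.
4. $N_1(t^*)\le C_3y^3$.
5. $N_2(t^*)\le\varepsilon y$.

We claim that $C_1,C_2,C_3$ can be chosen, in this order and independently of $\varepsilon$, so that each statement fails with probability at most $e^{-y}$. For statement 1 this follows from Lemma 6.1. For statements 2 and 4 it follows from (4.1) and $K\le y$.

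For statement 3, cover $\{\pi\in V:\|\pi\|=1\}$ by a net of mesh $\nu=p_1/(2m)$ in the maximum norm. By (3.4), at most $(1+4K/\nu)^r\le e^{4Ky/\nu}$ points are needed. For a net point $\pi^\circ$, count the offers with

$$w<(R/n)(\pi^\circ d-\nu).$$

These thresholds are at most one, and there are at most $mn$ moves. So by (4.3) the count has mean at least $\alpha R$. By Chernoff's inequality, it is at least $\alpha R/2$ except with probability $e^{-\alpha R/8}$. Every counted offer satisfies $w<\pi d$ whenever $\|\pi\|\ge R/n$ and $\pi/\|\pi\|$ is within $\nu$ of $\pi^\circ$. A large $C_2$ therefore suffices.

For statement 5, Lemma 4.1(a) bounds the mean of $N_2(t^*)$ by $CK^4\varepsilon'y$. The failure probability is at most $(eCK^4\varepsilon'/\varepsilon)^{\varepsilon y}$, which is at most $e^{-y}$ for small $\varepsilon'$. Hence

$$\Pr(\mathcal B_y\text{ fails})\le5e^{-y}. \tag{7.1}$$

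(b) *The multipliers in the tree.* Assume $\mathcal B_y$. For small $\varepsilon'$, Lemma 6.2 applies and gives

$$G\le C_1Ky/n. \tag{7.2}$$

Let $x,\lambda'$ be the LP solutions at a decomposed node. By (4.2),

$$\sum_{i\text{ plain}}(1-x_{iv_i})\le2C_1y. \tag{7.3}$$

Thus $\|A(x-\bar x)\|_\infty\le2r+4C_1y\le\delta n$, and the rows outside $I$ are slack at $x$. Therefore $\pi=(\lambda-\lambda')A$ belongs to $V$. In a plain group, the advantage of option $j$ over $v_i$ at the prices $\lambda'$ is

$$\pi_{ij}-\pi_{iv_i}-\ell_{ij}. \tag{7.4}$$

We show by induction along a path that every decomposed node has $\|\pi\|<R/n$ and does not branch on an offering group. By the induction hypothesis, all options of the offering groups are allowed at the current node. Each offer with $w<\pi d$ then forces $x_{iv_i}=0$ by (7.4). Statement 3 and (7.3) imply $\|\pi\|<R/n$. By (3.4), $2\|\pi\|_\infty\le t^*$.

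Suppose that the node branches on a plain group for the first time on the path. Two items of the group are positive, and $v_i$ is still allowed. By (7.4), both items have loss at most $t^*\le1$. An offering group has only two options of loss at most one, and one of them is option $0$. So the group makes no offer, and the induction is complete.

The same argument shows that each plain group branched on has $w_i\le t^*$, and that it has $w_i'\le t^*$ if $v_i=0$. Hence

$$D\le r+C_3y^3,\qquad M\le\varepsilon y.$$

(c) *Moments.* Apply Lemma 5.1 with $t=\varepsilon n/K$, and write $Z=Z(t)$. On $\mathcal B_y$,

$$T\le3m(r+C_3y^3+1)\,4^{mr}\,e^{\varepsilon(m\ln4+C_1)y}\,Z.$$

Choose $\varepsilon=1/(8q(m\ln4+C_1))$. Then $T^q\le e^{Cr}e^{y/4}Z^q$ on $\mathcal B_y$.

Let $Y$ be the least integer in $[K+r,\varepsilon'n]$ for which $\mathcal B_y$ holds, and put $Y=\infty$ if there is none. By (7.1) and (5.1),

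$$\mathbb E[e^{Y/2};Y<\infty]\le e^{C(K+r)},\qquad \mathbb E\,Z^{2q}\le e^{CK}.$$

The Cauchy–Schwarz inequality gives $\mathbb E[T^q;Y<\infty]\le e^{C(K+r)}$. Likewise, (7.1) and (7.2) give $\mathbb E[G;Y<\infty]\le CK(K+r)/n$.

Now remove the conditioning. Let $\mathcal R$ be the event that (4.3) fails or $Y=\infty$. By Lemma 4.2 and (7.1), $\Pr(\mathcal R)\le e^{-\zeta'n}$ for some $\zeta'>0$ and all $n\ge n_0$. By Lemma 5.2, after increasing $n_0$,

$$\mathbb E[T^q;\mathcal R]\le(\mathbb E\,T^{2q})^{1/2}e^{-\zeta'n/2}\le1.$$

Since $G\le\Gamma$ and $\mathbb E\,\Gamma^2=O(n^2)$, we also have $\mathbb E[G;\mathcal R]\le1/n$ for large $n$. This proves Theorem 3.1. □

## 8. Difficult Problems

Call a tree *complete* if no leaf has LP value above the optimum. For $P'$, we allow any branching that partitions the options of one group. This includes branching on a variable. The examples below use the parity obstruction of Jeroslow [13].

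In this section $m_i=2$, $a_{i2}=0$, $\mu_{i1}=1$, $\mu_{i2}=1/2$ and $\sigma\le1/10$. Put

$$\Delta_i=c_{i1}-\max(c_{i2},0).$$

This is the gain of item 1 over the better weightless option. The event $c_{i1}>7/8$, $c_{i2}<5/8$ shows that $\Pr(\Delta_i>1/4)>3/4$. Groups are ranked in decreasing order of $\Delta_i$.

**Theorem 8.1.** Let $r=1$, $a_{i1}=1$ and $b=h+1/2$, where $h=\lfloor n/2\rfloor$. There are absolute constants $\kappa>0$ and $n_1$ such that, for $n\ge n_1$, each of the following holds with probability at least $1/2$.

(a) Every complete tree for $P'$ has at least $2^{\kappa\sqrt n}$ leaves.

(b) If $n\le\frac12\exp(1/(32\sigma^2))$, the same is true for $P$.

**Proof:** The variable $\Delta_i$ is a $\sqrt2\sigma$-Lipschitz function of a standard Gaussian vector. By the Gaussian isoperimetric inequality, its quantiles of orders $1/2\pm4/\sqrt n$ differ by at most $C_0/\sqrt n$, where $C_0$ is absolute. Both quantiles exceed $1/4$ for large $n$.

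Let $1\le k\le\sqrt n$. By Chebyshev's inequality, with probability at least $0.9$ the values of ranks $h-k+1,\dots,h+k$ lie between these quantiles. Assume this. The multiplier $\lambda$ is the value of rank $h+1$, so $\lambda>1/4$.

In $P'$ every solution has slack at least $1/2$, so the LP gap exceeds $1/8$ by (2.2).

In case (b), all $c_{i2}\ge1/4$ with probability at least $3/4$, and then $\ell_{i0}\ge1/4$ for all $i$. A solution of $P$ with slack below $1/4$ uses item 1 in at least $h+1$ groups. The values $x_{i0}$ of these groups sum to at least $1/2$, so its loss is at least $1/8$. A solution with slack at least $1/4$ falls short of $\bar z$ by at least $\lambda/4$. Thus in both cases the gap is at least $1/16$.

For a set $S$ of $h$ groups, let $x^S$ choose item 1 in $S$ and the better weightless option elsewhere. Consider the sets that contain the first $h-k$ ranks and exactly $k$ of the next $2k$. There are at least $2^k$ of them. Each $x^S$ is feasible and has loss at most $2kC_0/\sqrt n$. This is below $1/32$ when $k$ is a small enough multiple of $\sqrt n$.

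Suppose that a leaf allows two such points $x^S$ and $x^{S'}$. Starting from $x^S$, move one group of $S'\setminus S$ halfway to item 1. The resulting point is LP feasible at the leaf, has no slack, and has loss below $1/16$. This contradicts completeness. Hence there are at least $2^k$ leaves. □

Theorem 1.1 applies to this family. Thus the expected tree for $P$ is bounded in $n$, while that for $P'$ is superpolynomial. Part (b) shows that the constant in Theorem 1.1 must be doubly exponential in $1/\sigma^2$. It also shows that rapid growth over a range of $n$, of the kind reported in [12], need not continue.

The next theorem shows that the exponent in Theorem 3.1 has the right order when $K=O(r)$. Combining disjoint copies of one problem is a standard way to enlarge a tree; see, for example, [2].

**Theorem 8.2.** Let $\sigma=1/10$. There is an absolute constant $\kappa>0$ with the following property. For every $r$ and all sufficiently large $n$ divisible by $2r$, there is a pair $(A,b)$ that satisfies (2.1) with $\beta=1/4$ and is $(r,\delta)$-regular for every $\delta$, and for which the smallest complete tree for $P$ has expected size at least $2^{\kappa r}$.

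**Proof:** Divide the groups into $r$ blocks of $2h$ groups. In block $l$, let $a_{i1}$ have entry $1$ in row $l$ and entry $1/2$ in the other rows. Put

$$b_l=\tfrac12(r+1)(h+\tfrac12),\qquad f_l(x)=h+\tfrac12-\sum_{i\in\text{block }l}x_{i1}.$$

The slack of row $l$ is $(f_l+\sum_kf_k)/2$. A vector in the row space vanishes on the second items and is constant on the first items of each block. Any point can be rounded within its face while changing each $f_l$ by at most one. So the row space is $r$-roundable.

(a) *Separation into blocks.* Let $t_l$ be the value $\Delta_i$ of rank $h+1$ in block $l$, and call that group *critical*. Put

$$\lambda_l=2t_l-\frac{2}{r+1}\sum_kt_k.$$

Then $\lambda a_{i1}=t_l$ in block $l$. Each $t_l$ tends in probability to the median of $\Delta_i$, which exceeds $1/4$. So, with probability tending to one, all $\lambda_l\ge1/(2r+2)$. Then $\lambda$ is optimal, and $\bar x$ takes item 1 in the first $h$ ranks of each block and in half of the critical group.

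At a feasible point, $\sum|f_l|$ is at most four times the total slack. Put $\vartheta=1/(8r+8)$. By (2.2),

$$\bar z-z^0\ge\sum_lg_l,$$

where $g_l$ is the minimum of the loss in block $l$ plus $\vartheta|f_l|$, subject to (1.3) and (1.4).

Call a group *soft* if $c_{i2}<0$. With probability tending to one, each block has five soft groups with $\Delta_i-t_l\in[\vartheta/4,\vartheta]$ and five with $t_l-\Delta_i\in[\vartheta/4,\vartheta]$. We claim that $g_l$ is then attained with $f_l=0$.

Indeed, rounding the critical group down shows $g_l\le\vartheta/2$. So a minimizer has $|f_l|\le1/2$. In each set of five, some group has $|x_{i1}-\bar x_{i1}|\le1/2$, since otherwise the loss would exceed $\vartheta/2$. Setting $x_{i2}=0$ and adjusting $x_{i1}$ in one of these two groups removes $f_l$ at an additional loss of at most $\vartheta|f_l|$.

(b) *Special blocks.* Put $u=1/(2h)$. Call a block *special* if its critical group has $c_{i2}\ge1/4$, the groups of ranks $h$ and $h+2$ are soft, and both of their values differ from $t_l$ by between $u$ and $3u/2$.

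The two spacings, divided by $u$, converge to independent exponential variables. Given the $\Delta_i$, the required conditions on the $c_{i2}$ are independent, and their probabilities are bounded below near the median. Hence a block is special with probability at least an absolute constant. Let $r'$ be the number of special blocks.

In a special block, $g_l\ge u/2$ for large $n$. To see this, let the critical group have $x_{i1}=\xi$. The other groups and the penalty together cost at least $u|\xi-1/2|$. If $\xi>0$, the critical group adds a loss of at least $(1-\xi)/4$.

On the other hand, either item of the critical group gives a solution with $f_l=0$ and loss at most $3u/4$. It suffices to put one soft neighbor at $x_{i1}=1/2$. If both items are allowed, the LP loss of the block is zero. These three solutions are compatible with one common choice of items in the noncritical groups.

(c) *Counting leaves.* Use this common choice in the special blocks. In every other block, choose items compatible with a minimizer that has $f_l=0$. Varying the critical items of the special blocks gives $2^{r'}$ selections, each of which is allowed at some leaf.

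Suppose that a leaf allows more than $2^{r'/2}$ of them. Then it allows both critical items in more than $r'/2$ special blocks. Its LP value is at least

$$\bar z-\sum_{l\text{ not special}}g_l-\frac{r'}2\cdot\frac{3u}4\ >\ \bar z-\sum_lg_l\ \ge\ z^0,$$

a contradiction. So, with probability tending to one, every complete tree has at least $2^{r'/2}$ leaves. The expected logarithm of the smallest size is therefore $\Omega(r)$, and Jensen's inequality completes the proof. □

## 9. Conclusion

With groups of bounded size, Gaussian noise in the profits and capacity proportional to $n$, the expected branch-and-bound tree for the one-constraint problem is bounded independently of $n$, for all weights in $[-1,1]$. For a fixed number of constraints, the same is true for most capacities. The result depends on the continuous amounts, since it fails for $P'$ on the same data.

The test generators of [12] do not literally satisfy (1.5). Our results prove the corresponding phenomena in a model with arbitrary weights, and they do not predict the reported figures. By Theorem 8.1(b), the constant in Theorem 1.1 cannot be polynomial in $1/\sigma$.

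We have not determined whether the exceptional set in Theorem 1.1 is needed for nonnegative matrices. The extension to at most $k_i$ positive variables per group, proposed at the end of [12], is also left open.
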